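\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf A short error analysis of finite element theta schemes for Burgers'
equation under Neumann boundary feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give one short proof, for both one and two space dimensions, of the state and
control error estimates of Singh and Kundu for finite element $\theta$-schemes
applied to the viscous Burgers' equation with cubic Neumann feedback. It rests on a
one-sided Lipschitz inequality and needs no a priori bound on the discrete solution.
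The time step is small, but independent of the mesh size. For $\theta\in(\frac12,1]$
and compatible $H^3$ data, the errors decay exponentially. For $\theta\in[\frac12,1]$
and compatible $H^5$ data, the estimates are uniform in time and in $\theta$. Only
the two-dimensional control estimate uses quasi-uniform meshes. An example shows
that the original statement has to be corrected at $\theta=\frac12$: $H^3$ data do
not give second order uniformly in time, and there is no mesh-independent
exponential decay.
\end{abstract}

\section{Introduction.}
This article concerns the boundary-controlled viscous Burgers' equation
\begin{equation}\label{pde}
y_t-\nu\Delta y+yDy=0\ \text{ in }\Omega\times(0,\infty),\qquad
\partial_ny=v\ \text{ on }\Gamma\times(0,\infty),\qquad y(0)=y_0 .
\end{equation}
Here $\nu>0$, $D=\partial_1+\dots+\partial_d$, $\Gamma=\partial\Omega$, and $\Omega$
is either $(0,1)$ $(d=1)$ or a smooth bounded planar domain $(d=2)$. The state is
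steered to a constant $w_d\ge0$ by the feedback law
\[
v=-\frac1\nu\,g(y-w_d),\qquad g(s)=\kappa s+\beta s^3,\qquad
\kappa=d(c+w_d),\qquad\beta=\frac2{9c}.
\]
The gain $c>0$ equals $c_i$ at $x=i\in\{0,1\}$ if $d=1$, and is a constant $c_2$ if
$d=2$.

Feedback of this kind goes back to Krstic \cite{Kr}. Kundu and Pani analyzed the
semi-discrete finite element method in one dimension \cite{KP1} and in two
\cite{KP2}. Singh and Kundu treated finite differences in \cite{SK0}, and finite
element $\theta$-schemes in \cite{SK}. The main result of \cite{SK} (Theorems 3.1
and 5.1 of the first version) states that, for $H^3$ data and
$\theta\in[\frac12,1]$, the state and control errors are bounded by an exponentially
decaying multiple of $h^2+(\theta-\frac12)k+k^2$. Here $h$ is the mesh size, $k$ is
the time step, and $h^{3/2}$ replaces $h^2$ for the control when $d=2$. Their
argument first bounds the discrete solution and then estimates the expanded error
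equation term by term, once for each dimension. A later version of \cite{SK}
assumes compatible $H^5$ data, obtains exponential stability for
$\theta>2-\sqrt2$, and imposes $k\le Ch$ for its one-dimensional a priori $H^1$
bound.

The contributions of the present article are the following.
\begin{itemize}
\item A single inequality (Lemma \ref{mono}) replaces the a priori bounds and the
term-by-term estimates. It gives existence, stability and, with a consistency bound,
the state error in both dimensions.
\item Convexity of the boundary energy gives the control error at each time level.
This step is needed because Lemmas 3.1 and 5.2 of the first version of \cite{SK}
bound boundary values only after summation in time.
\item Theorem \ref{main} gives the estimates with exponential decay for
$\theta>\frac12$ and compatible $H^3$ data, and uniformly in time for
$\theta\ge\frac12$ and compatible $H^5$ data. We assume $k\le k_0$ with $k_0$
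independent of $h$. For the control when $d=2$, the meshes are quasi-uniform, as in
\cite{KP2}.
\item At $\theta=\frac12$ this is less than the first version of \cite{SK} asserts.
Theorem \ref{sharp} shows that this assertion is false with regard to both
regularity and decay.
\end{itemize}
The tools have classical origins. Monotonicity as a source of error bounds for all
time appears in Axelsson \cite{Ax}. The energy in Lemma \ref{avg} adapts the modified
Lyapunov function of the $\theta$-method for gradient systems; see Stuart and
Humphries \cite{SH}. The boundary duality estimate in \eqref{eta} follows
\cite{DD,KP2}. The example exploits the weak damping of the Crank--Nicolson scheme,
for which see \cite{LR}.

We use the following notation and standard facts.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm\cdot$ refer to $L^2(\Omega)$, and a subscript
$\Gamma$ to $L^2(\Gamma)$, with counting measure if $d=1$. The norms of $H^m(\Omega)$
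and $H^*=(H^1(\Omega))^*$ are $\norm\cdot_m$ and $\norm\cdot_*$. We write
$f\in L^p_\gamma(X)$ if $e^{\gamma t}f\in L^p(0,\infty;X)$. The symbol $\lesssim$
hides a constant independent of $h$, $k$ and time.
\item $b$ is the sum of the components of the outer normal, so $|b|\le\sqrt d$. We
extend $b,\kappa,\beta$ smoothly to $\bar\Omega$.
\item \textbf{Sobolev inequalities:} $\norm{uz}_1\lesssim\norm u_2\norm z_1$ and
$\norm z_{L^4}^2\lesssim\norm z\norm z_1$. If $d=1$, then also
$\norm z_{L^\infty}^2\lesssim\norm z\norm z_1$.
\item \textbf{Trace inequality:} the $W^{1,1}$ trace theorem for $|z|^\ell$ and the
Gagliardo--Nirenberg inequality give
\begin{equation}\label{trace}
\int_\Gamma|z|^\ell\lesssim\norm z_{L^{2\ell-2}}^{\ell-1}\norm z_1
\lesssim\norm z\,\norm z_1^{\ell-1},\qquad \ell=2,4,6 .
\end{equation}
\item \textbf{Discrete Gronwall inequality:} if nonnegative numbers satisfy
$l_n\le\frac12$ and $x_{n+1}+s_n\le x_n+f_n+l_n(x_n+x_{n+1})$, then
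$x_n+\sum_{j<n}s_j\le\exp(4\sum_jl_j)\,(x_0+\sum_{j<n}f_j)$.
\end{itemize}

Section 2 introduces the scheme and proves its stability. Section 3 contains the
error analysis, and Section 4 the example. The regularity of the exact solution is
proved in the Appendix.

In terms of $w=y-w_d$, the weak form of \eqref{pde} is
\begin{equation}\label{weak}
w_t+A(w)=0,\qquad w(0)=w_0:=y_0-w_d,
\end{equation}
where $A:H^1\to H^*$ is the continuous cubic polynomial map
\[
\dual{A(u)}\chi=\nu(\nabla u,\nabla\chi)+((w_d+u)Du,\chi)+(g(u),\chi)_\Gamma .
\]
Put
\[
a(z,\chi)=\nu(\nabla z,\nabla\chi)+\tfrac12(\kappa z,\chi)_\Gamma,\qquad
\mu=\inf_{z\ne0}a(z,z)/\norm z^2 .
\]
By Friedrichs's inequality, $a(z,z)$ is equivalent to $\norm z_1^2$, and $\mu>0$.

The point of the next lemma is that its constant involves $u$ but not $u+z$. In the
error analysis, $u$ will be a projection of $w$ and $u+z$ the discrete solution.

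\begin{lemma}\label{mono}
For all $u,z\in H^1$ and $\sigma>0$,
\[
\dual{A(u+z)-A(u)}z\ge a(z,z)+(D(uz),z)
\ge(1-\sigma)a(z,z)-C_\sigma(1+\norm u^2)\norm u_1^2\norm z^2 .
\]
In particular, $\dual{A(z)}z\ge a(z,z)$.
\end{lemma}
\begin{proof}
By the divergence theorem, the left side equals
\[
\nu\norm{\nabla z}^2+(D(uz),z)+\int_\Gamma\Big[\kappa z^2
+3\beta\Big(u+\frac z2\Big)^2z^2+\frac\beta4z^4
+b\Big(\frac{w_d}2z^2+\frac13z^3\Big)\Big].
\]
Since $\frac{\sqrt d}3|z|^3\le\frac{dc}2z^2+\frac1{18c}z^4$ and
$\frac\beta4=\frac1{18c}$, the integrand is at least $\frac\kappa2z^2$. The second
inequality follows from Young's inequality and
\[
|(D(uz),z)|\lesssim\norm u_1\norm z\norm z_1
+\big(\norm u\norm u_1\norm z\big)^{1/2}\norm z_1^{3/2}.\qedhere
\]
\end{proof}

Let $w_1=\nu\Delta w_0-(w_d+w_0)Dw_0$. By compatible $H^3$ and $H^5$ data we mean,
respectively,
\begin{itemize}
\item[(C1)] $w_0\in H^3$ and $\nu\partial_nw_0+g(w_0)=0$ on $\Gamma$;
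\item[(C2)] (C1) holds, $w_0\in H^5$, and $\nu\partial_nw_1+g'(w_0)w_1=0$ on $\Gamma$.
\end{itemize}
The boundary condition in (C1) is implicit in the first version of \cite{SK}, since
it is forced by the bound $\sup_t\norm{w(t)}_2<\infty$ used there.

\begin{theorem}\label{reg}
Under {\rm(C1)}, problem \eqref{weak} has a unique solution such that, for every
$\gamma<\mu$,
\[
w\in L^\infty_\gamma(H^2),\qquad w_t\in L^\infty_\gamma(H^1)\cap L^2_\gamma(H^2),
\qquad w_{tt}\in L^2_\gamma(L^2).
\]
Under {\rm(C2)}, also $w_{tt}\in L^2_\gamma(H^1)$ and $w_{ttt}\in L^2_\gamma(L^2)$.
The norms are bounded in terms of $\norm{w_0}_3$ and $\norm{w_0}_5$, respectively.
\end{theorem}
Bounds of this type are due to \cite{KP1,KP2,SK}. The Appendix derives them from
Lemma \ref{mono}.

\section{Finite Element Analysis.}
Let $V_h\subset H^1(\Omega)$ be the continuous piecewise linear functions on an
arbitrary partition $(d=1)$, or on a shape-regular triangulation whose boundary
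elements are fitted to $\Gamma$ $(d=2)$. We use the approximation property
$\inf_{\chi\in V_h}\norm{u-\chi}_1\lesssim h\norm u_2$. For the control estimate with
$d=2$ and $k<h^2$, we also use the inverse inequality of quasi-uniform meshes,
\begin{equation}\label{inv}
\norm\chi_1\lesssim h^{-1}\norm\chi,\qquad\chi\in V_h .
\end{equation}

Fix $\lambda>0$, and let $R$ be the orthogonal projection onto $V_h$ for the inner
product $(\nabla\cdot,\nabla\cdot)+\lambda(\cdot,\cdot)$. Then $\eta=u-Ru$ satisfies
\begin{equation}\label{eta}
\norm\eta_1\lesssim h\norm u_2,\qquad
|(\eta,f)+(\eta,\phi)_\Gamma|\lesssim h^2\norm u_2\,(\norm f+\norm\phi_1).
\end{equation}
For the second bound, solve $-\Delta\psi+\lambda\psi=f$, $\partial_n\psi=\phi$, so
that $\norm\psi_2\lesssim\norm f+\norm\phi_1$. The expression to be estimated is then
$(\nabla\eta,\nabla(\psi-R\psi))+\lambda(\eta,\psi-R\psi)$.

\subsection{Fully Discrete Scheme.}
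Let $\theta\in[\frac12,1]$, $0<k\le1$ and $t_n=nk$. We write $\phi^n=\phi(t_n)$ for
functions of time and, for every sequence,
\[
\delta_t\phi^n=(\phi^{n+1}-\phi^n)/k,\qquad
\phi^{n+\theta}=\theta\phi^{n+1}+(1-\theta)\phi^n .
\]
The scheme of \cite{SK} seeks $W^n\in V_h$ with $W^0=Rw_0$ and
\begin{equation}\label{scheme}
(\delta_tW^n,\chi)+\dual{A(W^{n+\theta})}\chi=0,\qquad\chi\in V_h .
\end{equation}
The discrete control is $V^n=-g(W^n)/\nu$. In any inner product,
\begin{equation}\label{id}
2(\phi^{n+1}-\phi^n,\phi^{n+\theta})=\norm{\phi^{n+1}}^2-\norm{\phi^n}^2
+(2\theta-1)\norm{\phi^{n+1}-\phi^n}^2 .
\end{equation}

We compare $W^n$ with an arbitrary sequence $P^n\in V_h$. A \emph{residual} of $P^n$
is any $r^n\in H^*$ that agrees on $V_h$ with $\delta_tP^n+A(P^{n+\theta})$. Set
\[
\xi^n=W^n-P^n,\qquad u^n=P^{n+\theta},\qquad z^n=\xi^{n+\theta},\qquad
p^n=\xi^{n+1}-\xi^n,\qquad\omega_n=e^{2\alpha t_n}.
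\]
Then
\begin{equation}\label{err}
k^{-1}(p^n,\chi)+\dual{A(u^n+z^n)-A(u^n)}\chi=-\dual{r^n}\chi,\qquad\chi\in V_h .
\end{equation}

\begin{lemma}\label{stab}
Let $0\le\alpha<\mu$, with $\alpha=0$ if $\theta=\frac12$. Suppose that
$\sup_n\norm{u^n}_1^2+k\sum_n\norm{u^n}_1^2\le K$. Then, for $k\le k_0$,
\[
\omega_n\norm{\xi^n}^2+\sum_{j<n}\omega_j\big(k\norm{z^j}_1^2+\alpha\norm{p^j}^2\big)
\lesssim\norm{\xi^0}^2+k\sum_{j<n}\omega_j\norm{r^j}_*^2 .
\]
The constant and $k_0$ depend on $K$ and $\alpha$, and on $\theta$ only if $\alpha>0$.
\end{lemma}
\begin{proof}
Fix $\sigma>0$ with $(1+\sigma)\alpha\le(1-3\sigma)\mu$. Take $\chi=2kz^n$ in
\eqref{err}. By \eqref{id} and Lemma \ref{mono},
\[
\norm{\xi^{n+1}}^2-\norm{\xi^n}^2+(2\theta-1)\norm{p^n}^2+2k(1-2\sigma)a(z^n,z^n)
\lesssim k\norm{r^n}_*^2+k\norm{u^n}_1^2\norm{z^n}^2 .
\]
Since $\xi^n=z^n-\theta p^n$, we have for small $k$
\[
(1-e^{-2\alpha k})\norm{\xi^n}^2
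\le2\alpha k\big((1+\sigma)\norm{z^n}^2+(1+\sigma^{-1})\norm{p^n}^2\big)
\le2k(1-3\sigma)a(z^n,z^n)+(\theta-\tfrac12)\norm{p^n}^2 .
\]
Add the two inequalities and multiply by $\omega_{n+1}$. As
$\norm{z^n}^2\le\norm{\xi^n}^2+\norm{\xi^{n+1}}^2$, Gronwall's inequality applies
with $x_n=\omega_n\norm{\xi^n}^2$ and $l_n=Ck\norm{u^n}_1^2$.
\end{proof}

\subsection{Existence and Stability.}
Given $W^n$, the unknown $U=W^{n+\theta}$ must satisfy
$(U-W^n,\chi)+\theta k\dual{A(U)}\chi=0$ for $\chi\in V_h$. By Lemma \ref{mono}, the
left side is positive when $\chi=U$ and $\norm U>\norm{W^n}$. Brouwer's theorem
therefore gives a solution. All our estimates hold for every solution. For example,
Lemma \ref{stab} with $P^n=0$ gives $\norm{W^n}\lesssim e^{-\alpha t_n}\norm{W^0}$ for
every $\theta>\frac12$, $0\le\alpha<\mu$ and $k\le k_0$.

\section{Error Analysis.}
Throughout this section $k\le k_0$, and one of the following holds:
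\begin{itemize}
\item[(a)] (C1), $\theta\in(\frac12,1]$ and $0\le\alpha<\mu$. Constants and $k_0$ may
depend on $\norm{w_0}_3$, $\theta$ and $\alpha$.
\item[(b)] (C2), $\theta\in[\frac12,1]$ and $\alpha=0$. Constants and $k_0$ may depend
on $\norm{w_0}_5$, but not on $\theta$.
\end{itemize}
We take $P^n=Rw^n$, so that $\xi^0=0$, and put
\[
\eta=w-Rw,\qquad\eps=h^2+(\theta-\tfrac12)k+k^2 .
\]
Note that $\eps\lesssim1$, and that $k\lesssim\eps$ in case (a). The first lemma
concerns the exact solution only.

\begin{lemma}\label{cons}
The sequence $Rw^n$ has a residual $r^n=F^n+\rho^n$ such that, for every $\gamma<\mu$,
\[
\norm{\rho^n}_*\lesssim\eps e^{-\gamma t_n},\qquad
k\sum_ne^{2\gamma t_n}\big(\norm{F^n}^2+\norm{\rho^n}_*^2+\norm{\delta_t\rho^n}_*^2\big)
\lesssim\eps^2 .
\]
\end{lemma}
\begin{proof}
Let $N$ be $A$ without its diffusion term, and let $S(u)=N(Ru)-N(u)$. Subtracting
$(w_t+A(w))^{n+\theta}=0$ and using the definition of $R$, we may take
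\[
F^n=\delta_tw^n-(w_t)^{n+\theta}-\delta_t\eta^n+\nu\lambda\eta^{n+\theta},\qquad
\rho^n=S(w^{n+\theta})+N(w^{n+\theta})-N(w)^{n+\theta}.
\]
The bound for $F^n$ follows from \eqref{eta}, Theorem \ref{reg} and
\[
\delta_tw^n-(w_t)^{n+\theta}=\int\Big(\frac{t_{n+1}-t}k-\theta\Big)w_{tt}
=(\tfrac12-\theta)\int w_{tt}-\int\frac{(t-t_n)(t_{n+1}-t)}{2k}\,w_{ttt}.
\]
Here the integrals are over $(t_n,t_{n+1})$. We use the first form in case (a) and
the second in case (b).

Let $u$ lie in a ball of $H^2$, and let $\zeta=u-Ru$. Then
$S(u)=-N'(u)\zeta+O(\norm\zeta_1^2)$ in $H^*$, and
\[
\dual{N'(u)\zeta}\chi=-(\zeta,(w_d+u)D\chi)
+\big(\zeta,[\,b(w_d+u)+g'(u)\,]\chi\big)_\Gamma .
\]
Hence $\norm{S(u)}_*\lesssim h^2$ by \eqref{eta}. Along any line, $S$ is a polynomial
of degree at most three, and the maximum of such a polynomial on an interval controls
its derivative. So $S$ is $Ch^2$-Lipschitz on balls of $H^2$, and $S(0)=0$.

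Next, Taylor's formula gives $N(w)^{n+\theta}-N(w^{n+\theta})
=k^2T(w^{n+\theta},\delta_tw^n)$, where
\[
T(u,\phi)=\theta(1-\theta)\big[\tfrac12N''(u)(\phi,\phi)
+\tfrac16(1-2\theta)kN'''(\phi,\phi,\phi)\big]
\]
is Lipschitz on balls of $H^1\times H^1$. Therefore
\[
\norm{\rho^n}_*\lesssim h^2\norm{w^{n+\theta}}_2+k^2\norm{\delta_tw^n}_1,\qquad
\norm{\delta_t\rho^n}_*\lesssim(h^2+k^2)\norm{\delta_tw^{n+\theta}}_2
+k^2\norm{\delta_t^2w^n}_1 .
\]
The last term is at most $\int_{t_n}^{t_{n+2}}\norm{w_t}_1$, and in case (b) at most
$k\int_{t_n}^{t_{n+2}}\norm{w_{tt}}_1$. Theorem \ref{reg}, used with an exponent in
$(\gamma,\mu)$, finishes the proof.
\end{proof}

Since $R$ is bounded in $H^1$, Lemma \ref{stab} applies and gives
\begin{equation}\label{L2}
\sup_n\omega_n\norm{\xi^n}^2
+\sum_n\omega_n\big(k\norm{z^n}_1^2+\alpha\norm{p^n}^2\big)\lesssim\eps^2 .
\end{equation}
With \eqref{eta}, this already proves the state estimate. The next two lemmas serve
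only the control estimate. Put $z^{-1}=p^{-1}=0$ and
\[
q^n=z^n-z^{n-1}=\theta p^n+(1-\theta)p^{n-1},\qquad n\ge0 .
\]

\begin{lemma}\label{avg}
If $d=1$ or $k\ge h^2$, then
\[
\sup_n\omega_n\Big(\norm{z^n}_1^2+\frac{1-\theta}k\norm{p^n}^2\Big)
+\sum_n\omega_n\norm{q^n}_1^2\lesssim\eps^2 .
\]
\end{lemma}
\begin{proof}
Equation \eqref{err} reads
$k^{-1}(p^n,\chi)+\dual{J_n'(z^n)}\chi=-(F^n+B^n,\chi)$, where
\begin{align*}
J_n(z)&=\frac\nu2\norm{\nabla z}^2+\int_\Gamma\Big[\frac\kappa2z^2
+\beta\Big(\frac32(u^n)^2z^2+u^nz^3+\frac14z^4\Big)\Big]+\dual{\rho^n}z,\\
B^n&=D\big((w_d+w^{n+\theta})z^n\big)+D(\psi^nz^n),\qquad
\psi^n=\tfrac12z^n-\eta^{n+\theta}.
\end{align*}
The boundary integrand has second derivative $g'(u^n+z)\ge\kappa$ in $z$. Hence
$J_n(z)-\frac12a(z,z)$ is convex. Take $\chi=q^n$. Convexity and \eqref{id} give
\begin{align*}
\dual{J_n'(z^n)}{q^n}&\ge J_n(z^n)-J_n(z^{n-1})+\tfrac12a(q^n,q^n),\\
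(p^n,q^n)&=\norm{q^n}^2+(1-\theta)(p^n-p^{n-1},q^n)
\ge\norm{q^n}^2+\tfrac{1-\theta}2\big(\norm{p^n}^2-\norm{p^{n-1}}^2\big).
\end{align*}
All the remaining terms will be bounded by means of
\[
G_n=\norm{F^n}^2+\norm{\rho^n}_*^2+\norm{\delta_t\rho^n}_*^2
+\norm{z^n}_1^2+\norm{z^n}_1^3 .
\]
The first part of $B^n$ has $L^2$ norm $\lesssim\norm{z^n}_1$. If $d=1$, then
$\norm{D(\psi^nz^n)}^2\lesssim(1+\norm{z^n}_{L^\infty}^2)\norm{z^n}_1^2\lesssim G_n$,
because $\norm{z^n}\lesssim1$. If $k\ge h^2$, then \eqref{L2} gives
$\norm{\psi^n}_1\lesssim\eps/\sqrt k+h\lesssim\sqrt k$, and so
$|(D(\psi^nz^n),q^n)|\lesssim\sqrt k\,\norm{z^n}_1\norm{q^n}_1$. In either case,
\[
|(F^n+B^n,q^n)|\le k^{-1}\norm{q^n}^2+\tfrac14a(q^n,q^n)+CkG_n .
\]
Moreover $|(J_n-J_{n-1})(z^{n-1})|\lesssim kG_{n-1}$ for $n\ge1$, since
$\norm{u^n-u^{n-1}}_1\lesssim k$. Thus the energy
$E_n=J_n(z^n)+\frac{1-\theta}{2k}\norm{p^n}^2$ satisfies, with $E_{-1}=G_{-1}=0$,
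\begin{equation}\label{E}
E_n-E_{n-1}+\tfrac14a(q^n,q^n)\lesssim k(G_n+G_{n-1}).
\end{equation}
By convexity at $0$, and by \eqref{trace} with $\ell=4$,
\[
\tfrac14a(z^n,z^n)-C\norm{\rho^n}_*^2\le J_n(z^n)\le CG_n .
\]
In particular $(\omega_{n+1}-\omega_n)E_n\lesssim\omega_n(kG_n+\alpha\norm{p^n}^2)$.

Fix $M$ and let $X=\max_{n\le M}\omega_n^{1/2}\norm{z^n}_1$. Multiply \eqref{E} by
$\omega_n$ and sum. By \eqref{L2} and Lemma \ref{cons}, for $n\le M$,
\[
\omega_nE_n+\frac14\sum_{j\le n}\omega_j\,a(q^j,q^j)
\lesssim\sum_{j\le n}\omega_j\big(kG_j+\alpha\norm{p^j}^2\big)\lesssim\eps^2(1+X).
\]
The lower bound for $J_n$ now gives $X^2\lesssim\eps^2(1+X)$. Hence $X\lesssim\eps$,
and the last display proves the lemma.
\end{proof}

To pass from the averages $z^n$ to the time levels, a crude bound is enough.

\begin{lemma}\label{nodal}
If $d=1$ or $k\ge h^2$, then $\omega_n\norm{\xi^n}_1^2\lesssim\eps^2/k$.
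\end{lemma}
\begin{proof}
In case (a), iterate $\theta\xi^{n+1}=z^n-(1-\theta)\xi^n$. For small $k$ the ratio
$e^{\alpha k}(1-\theta)/\theta$ is at most a constant smaller than $1$, so Lemma
\ref{avg} even gives $\omega_n\norm{\xi^n}_1^2\lesssim\eps^2$.

In case (b), let $Q$ be the quadratic and cubic part of $A$, and put
$\Phi^n=\rho^n+Q(u^n+z^n)-Q(u^n)$. Then \eqref{err} reads
\[
k^{-1}(p^n,\chi)+\nu(\nabla z^n,\nabla\chi)+(\kappa z^n,\chi)_\Gamma
=-(F^n+w_dDz^n,\chi)-\dual{\Phi^n}\chi .
\]
By Lemma \ref{avg}, $\norm{\Phi^n}_*\lesssim\eps$. Since $Q'(0)=0$, we also have
\[
\norm{\Phi^n-\Phi^{n-1}}_*\lesssim k\norm{\delta_t\rho^{n-1}}_*
+\eps\norm{u^n-u^{n-1}}_1
+\big(\norm{u^n}_1+\norm{z^n}_1+\norm{z^{n-1}}_1\big)\norm{q^n}_1 .
\]
Summed over $n\ge1$, the first two terms are $O(\eps)$, by Lemma \ref{cons} and
Theorem \ref{reg} with some $\gamma>0$. The third is $O(\eps/\sqrt k)$, by the
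Cauchy--Schwarz inequality, \eqref{L2} and Lemma \ref{avg}. Now take $\chi=p^n$, use
\eqref{id}, and sum the terms $\dual{\Phi^n}{\xi^{n+1}-\xi^n}$ by parts. For
$Y=\max_{n\le M}\norm{\xi^n}_1$ this yields
\[
Y^2\lesssim k\sum_n\norm{F^n+w_dDz^n}^2+Y\eps/\sqrt k\lesssim\eps^2+Y\eps/\sqrt k .
\]
Hence $Y\lesssim\eps/\sqrt k$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $d\in\{1,2\}$, and assume {\rm(a)} or {\rm(b)}. There are $C$ and $k_0>0$,
independent of $h$, $k$ and $n$, such that every solution of \eqref{scheme} with
$k\le k_0$ satisfies, for all $n\ge0$,
\begin{align*}
\norm{w^n-W^n}&\le Ce^{-\alpha t_n}\big(h^2+(\theta-\tfrac12)k+k^2\big),\\
\norm{v^n-V^n}_\Gamma&\le Ce^{-\alpha t_n}\big(h^{(5-d)/2}+(\theta-\tfrac12)k+k^2\big).
\end{align*}
For the second estimate, \eqref{inv} is assumed when $d=2$ and $k<h^2$.
\end{theorem}
\begin{proof}
Let $e^n=W^n-w^n=\xi^n-\eta^n$. The first estimate follows from \eqref{L2} and
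\eqref{eta}. As $w$ is bounded, $|v^n-V^n|\lesssim|e^n|+|e^n|^3$ on $\Gamma$. By
\eqref{trace},
\begin{equation}\label{cubic}
\norm\phi_\Gamma^2+\norm{\phi^3}_\Gamma^2\lesssim\norm\phi\norm\phi_1
\qquad\text{whenever }\norm\phi_1\lesssim1 .
\end{equation}

Suppose that $d=1$ or $k\ge h^2$. Write $e^n=z^{n-1}+s-\eta^n$, where
$s=\xi^n-z^{n-1}=(1-\theta)p^{n-1}$. Lemmas \ref{avg} and \ref{nodal} give
\[
\omega_n\norm{z^{n-1}}_1^2\lesssim\eps^2,\qquad
\omega_n\norm s\norm s_1\lesssim(\eps\sqrt k)(\eps/\sqrt k)=\eps^2 .
\]
If $d=1$, then \eqref{trace} and \eqref{eta} yield $|e^n|\lesssim\eps e^{-\alpha t_n}$
at both endpoints, which suffices. If $d=2$, then
$\norm s_1\lesssim\eps/\sqrt k\lesssim1$ and
$\omega_n\norm{\eta^n}\norm{\eta^n}_1\lesssim h^3$. We conclude by applying
\eqref{cubic} to each of $z^{n-1}$, $s$ and $\eta^n$.

Finally, let $d=2$ and $k<h^2$. Then $\norm{e^n}\lesssim h^2e^{-\alpha t_n}$, and
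\eqref{inv} gives $\norm{e^n}_1\lesssim he^{-\alpha t_n}$. Apply \eqref{cubic} to $e^n$.
\end{proof}

\begin{remark}
Case {\rm(a)} includes every decay rate in the main result of \cite{SK}. For $d=1$,
the inequality $\norm z^2\le\norm{z'}^2+z(0)^2+z(1)^2$ gives
\[
\mu\ge\min\Big\{\nu,\frac{c_0+w_d}2,\frac{c_1+w_d}2\Big\}
>\frac12\min\Big\{\nu,\;c_0+\frac{w_d-\nu}2,\;c_1+w_d-\frac\nu2\Big\}.
\]
For $d=2$, with the Friedrichs constant $C_F$,
\[
\mu\ge\frac{\min\{\nu,c_2+w_d\}}{C_F}>\frac{\min\{\nu,2(c_2+2w_d)\}}{8C_F}.
\]
The right sides bound the rates allowed in \cite{SK}, and we need no lower bound on
the gains. In \cite{SK} the exponential is written at a fixed final time $t_M=T$.
That form follows for all $n\le M$ and any rate, in both cases {\rm(a)} and {\rm(b)},
with a constant depending on $T$.
\end{remark}

\section{Limits of the Crank--Nicolson Estimate.}
This section shows that neither the regularity assumption nor the decay of case (a)
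extends to $\theta=\frac12$. Data in $C_c^\infty(\Omega)$ satisfy (C2), so
compatibility is not the obstacle. We do not claim that $H^5$ is the weakest
sufficient regularity.

\begin{theorem}\label{sharp}
Let $\theta=\frac12$ and $d\in\{1,2\}$.
\begin{itemize}
\item[\rm(i)] There is no $C$ such that $\norm{w(k)-W^1}\le C(h^2+k^2)$ for all small
$h,k$ and all $w_0\in C_c^\infty(\Omega)$ with $\norm{w_0}_3=1$.
\item[\rm(ii)] Fix $\alpha>0$ and a sufficiently small $k$. There is no $C$ such that
$\norm{w^n-W^n}\le Ce^{-\alpha t_n}$ for all $n$, all small $h$ and all
$w_0\in C_c^\infty(\Omega)$ with $\norm{w_0}_5=1$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $s\in\{3,5\}$ and $0\ne\phi\in C_c^\infty(\Omega)$. For large integers $m$, let
$w_0=\delta_m\phi\cos(mx_1)$, with $\delta_m>0$ chosen so that $\norm{w_0}_s=1$. Both
$\delta_m$ and $\norm{w_0}$ are comparable to $m^{-s}$. With $\Lambda=\nu m^2$,
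\[
-\nu\Delta w_0-\Lambda w_0
=\nu\delta_m\big[\cos(mx_1)\Delta\phi-2\operatorname{div}(\cos(mx_1)\nabla\phi)\big].
\]
The convection term is also the divergence of a compactly supported field. Hence
\[
\norm{A(\tau w_0)-\Lambda\tau w_0}_*\lesssim|\tau|\delta_m\qquad(|\tau|\le1).
\]
Comparing $w$ with $e^{-\Lambda t}w_0$ by Lemma \ref{mono} and Gronwall's inequality,
we get $\norm{w(t)-e^{-\Lambda t}w_0}^2\lesssim\delta_m^2/\Lambda$.

Next take $P^n=\varrho^nRw_0$, where $\varrho=(2-k\Lambda)/(2+k\Lambda)$. Then
$P^{n+1/2}=\tau_nRw_0$ and $\delta_tP^n=-\Lambda\tau_nRw_0$, with
$\tau_n=2\varrho^n/(2+k\Lambda)$ and $k\sum_n\tau_n^2=1/(2\Lambda)$. Apply Lemma
\ref{stab} with rate zero, and use $Rw_0\to w_0$ in $H^1$. This gives
$\limsup_{h\to0}\norm{W^n-\varrho^nw_0}^2\lesssim\delta_m^2/\Lambda$. Consequently
\[
\liminf_{h\to0}\norm{w^n-W^n}\ge|\varrho^n-e^{-\Lambda t_n}|\,\norm{w_0}-Cm^{-s-1}.
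\]
For (i), take $s=3$, $k=2/\Lambda$ and $n=1$. Then $\varrho=0$, and the right side is
comparable to $m^{-3}$, that is, to $k^{3/2}$. For (ii), take $s=5$ and $n=m$. Then
$|\varrho|^m\to1$, and the right side is comparable to $m^{-5}$, which is not
$O(e^{-\alpha km})$.
\end{proof}

\section{Appendix.}
We prove Theorem \ref{reg}. Fix $\gamma\in(0,\mu)$. Condition (C1) gives
$-A(w_0)=w_1\in H^1$, and (C2) gives $w_2:=-A'(w_0)w_1\in H^1$. We use Galerkin
approximations in increasing subspaces of $H^1$ that have dense union and contain
$w_0$, $w_1$ and, under (C2), $w_2$. Replacing $z$ by $\tau z$ in Lemma \ref{mono} and
letting $\tau\to0$, we obtain
\begin{equation}\label{gard}
\dual{A'(u)z}z\ge(1-\sigma)a(z,z)-C_\sigma(1+\norm u^2)\norm u_1^2\norm z^2 .
\end{equation}
We choose $\sigma$ with $(1-\sigma)\mu>\gamma$.

\medskip\noindent\textbf{Part 1.} Testing the Galerkin form of \eqref{weak} with $w$
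bounds $w$ in $L^\infty_\gamma(L^2)\cap L^2_\gamma(H^1)$. Differentiate in time and
test with $w_t$. Since $w_t(0)=w_1$, \eqref{gard} and Gronwall's inequality bound
$w_t$ in the same space. Then $a(w,w)\le\norm w\norm{w_t}$ bounds $w$ in
$L^\infty_\gamma(H^1)$. The embeddings of $H^1$ in $L^4(\Omega)$ and $L^4(\Gamma)$ are
compact, so a limit solves \eqref{weak}. It is unique by Lemma \ref{mono}.

For fixed $t$, this solution satisfies
\[
-\nu\Delta w=-w_t-(w_d+w)Dw,\qquad\nu\partial_nw=-g(w).
\]
The right sides are $O(e^{-\gamma t})$ in $L^{4/3}(\Omega)$ and $W^{1,4/3}(\Omega)$,
respectively. Elliptic regularity shows that $w$ is $O(e^{-\gamma t})$ in
$W^{2,4/3}\subset W^{1,4}$. The right sides are then $O(e^{-\gamma t})$ in $L^2$ and
$H^1$, and so $w\in L^\infty_\gamma(H^2)$.

\medskip\noindent\textbf{Part 2.} With this $w$, consider the linear problem
\begin{equation}\label{lin}
z_t+A'(w)z=f\in L^2_\gamma(H^*),\qquad z(0)\in H^1 .
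\end{equation}
By \eqref{gard}, its Galerkin approximations are bounded in $L^2_\gamma(H^1)$ and
converge weakly to its unique solution. Suppose that also $f_t\in L^2_\gamma(H^*)$.
For large $C_0$, the quantity
\[
E=\tfrac\nu2\norm{\nabla z}^2+\tfrac12(g'(w)z,z)_\Gamma-\dual fz+C_0\norm f_*^2
\]
is equivalent to $\norm z_1^2+\norm f_*^2$. Test with $z_t$ and use
$\norm{D((w_d+w)z)}\lesssim\norm z_1$ to get
\[
E'+\tfrac12\norm{z_t}^2\lesssim\norm{w_t}_1E+\norm z_1^2+\norm f_*^2+\norm{f_t}_*^2 .
\]
Multiply by $e^{2\gamma t}$. As $\norm{w_t}_1$ and $e^{2\gamma t}E$ are integrable on
$(0,\infty)$, Gronwall's inequality gives $z\in L^\infty_\gamma(H^1)$ and
$z_t\in L^2_\gamma(L^2)$.

This applies to $z=w_t$, with $f=0$ and $z(0)=w_1$. Elliptic regularity for
$-\nu\Delta w_t=-w_{tt}-D((w_d+w)w_t)$, $\nu\partial_nw_t=-g'(w)w_t$ then gives
$w_t\in L^2_\gamma(H^2)$.

\medskip\noindent\textbf{Part 3.} Assume (C2), and let $Z$ be a Galerkin
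approximation of $w_t$ from Part 2. Then $Z_t$ is the Galerkin solution of \eqref{lin}
with initial value $w_2$ and with $f=-A''(w)(w_t,Z)$, which is bounded in
$L^2_\gamma(H^*)$. Hence $w_{tt}\in L^2_\gamma(H^1)$, and $w_{tt}$ solves \eqref{lin}
with $z(0)=w_2$ and $f=-A''(w)(w_t,w_t)$. Now
\[
f_t=-2A''(w)(w_t,w_{tt})-A'''(w_t,w_t,w_t)\in L^2_\gamma(H^*),
\]
so Part 2 gives $w_{ttt}\in L^2_\gamma(L^2)$.\qed

\end{document}
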